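\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{prob}{Problem}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\Ld}{\mathcal L}
\newcommand{\Nb}{\mathcal N}
\newcommand{\K}{\mathcal K}
\newcommand{\T}{\mathcal T}
\newcommand{\En}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\avg}[1]{\langle #1\rangle}

\begin{document}

\title{Near-optimal containment control of neutrally stable multi-agent systems under persistent white noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the least control power needed for state containment of a homogeneous linear multi-agent system when the disturbances never stop. The agents are neutrally stable and controllable, white noise enters at the input of every follower, and the leaders move in a known formation whose convex hull has nonempty interior. The followers measure exact relative states over an undirected graph of bounded degree and do not exchange protocol states. We first construct a barrier protocol under which, almost surely, all followers stay in the hull from some finite time on. We then show that no causal protocol, even a nonlinear, time-varying or randomized one, can improve on its power by more than a factor $O(\log 2D)$, where $D$ is the largest number of hops from a follower to the leaders. For $M$ followers on a $d$-dimensional grid with leaders attached at the boundary, the least power per follower is of order $M^2$ for $d=1$, of order $M^{1/2}$ for $d=2$, between the orders $\log^2M$ and $\log^3M$ for $d=3$, and of order one for $d\ge4$. The critical dimension for containment is therefore three, whereas for the $H_2$ performance of diffusive linear protocols it is two.
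\end{abstract}

\begin{IEEEkeywords}
Containment control, distributed control, fundamental limitations, multi-agent systems, stochastic control.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{C}{ontainment} control asks a group of followers, each using only local information, to move into the convex hull of several leaders and to remain there. The hull is typically a safe region marked out by a few well-equipped agents \cite{ji2008}. In the absence of disturbances, protocols are available for single integrators \cite{ji2008,cao2012}, for general linear agents \cite{li2013}, and for heterogeneous agents \cite{zuo2017}.

To account for disturbances, Gao, Jiao, Li and Hirche \cite{gao2023} attached an $H_2$ cost to the containment problem, following work on consensus \cite{jiao2020}. They observed that the optimal design problem is non-convex, and they gave linear protocols that meet an upper bound on the cost. Two questions remain. First, their definition requires containment only when the disturbances vanish. Under white noise, which is what the $H_2$ cost describes, a stable linear closed loop has a Gaussian steady state, and its followers keep leaving any bounded hull. Second, an upper bound does not tell how much better another distributed protocol could be. Noise on the measurements alone can be averaged out by decreasing gains \cite{wang2014}, but noise in the dynamics has to be counteracted forever.

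For {\em linear} protocols and mean-square errors, the role of the network is well understood. The errors under diffusive coupling are given by effective resistances \cite{barooah2006,fitch2016}. For first-order agents on a $d$-dimensional grid, and at a fixed effort per agent, they stay bounded as the grid grows exactly when $d\ge3$ \cite{bamieh2012}. Related limitations hold for classes of dynamic linear protocols \cite{tegling2019}.

For a {\em single} system, keeping a diffusion inside a domain is a classical problem. For an integrator, the least power is the principal Dirichlet eigenvalue of the domain, and the optimal feedback is a logarithmic barrier \cite{holland1977,fleming1978,lasry1989}. Barriers are now common in stochastic safety \cite{clark2021}. They have also been placed on the edges of deterministic networks \cite{ji2007,lee2023}. To our knowledge, however, the power that such a guarantee requires in a {\em network} with relative measurements has not been determined. A lower bound has to cover nonlinear protocols, in which agents may signal to each other through their motion, as in Witsenhausen's example \cite{witsenhausen1968}.

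\subsection{Contribution and Structure}
This paper treats the optimal containment problem in which containment must hold while the noise is acting. We consider identical, neutrally stable and controllable agents with input noise, a known leader formation with a full-dimensional hull, and exact relative state measurements over an undirected graph of bounded degree. Protocol states are not exchanged. The contributions are the following.
\begin{enumerate}
\item We introduce a graph quantity $\Gamma$ and give an explicit protocol of power $O(\Gamma)$. From any initial follower states, it almost surely keeps all followers in the hull after a finite time (Theorem~\ref{thm_upper}).
\item Our main result is that every causal protocol that achieves containment, even only in probability, has power at least of order $\Gamma/\log(2D)$. Here $D$ is the largest distance from a follower to the leaders. We also prove a lower bound in terms of packing numbers, which has no logarithmic loss (Theorem~\ref{thm_lower}).
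\item For grids with leaders attached at the boundary, we find the optimal power up to constant factors in every dimension other than three. In dimension three, we find it up to one logarithmic factor. The power per follower is bounded if and only if $d\ge4$ (Theorem~\ref{thm_grid}).
\end{enumerate}

The protocol combines the barrier ideas cited above. The lower bound displaces the whole network in a way that no single follower reacts to strongly. This is in the spirit of the shifting argument for clock synchronization \cite{lundelius1984}. Here the available slack is not given in advance: it is random and has to be extracted from the control energy, at all time scales at once.

Section~\ref{sec_prelim} collects graph facts and a change-of-measure lemma. Section~\ref{sec_upper} formulates the problem and designs the protocol. Section~\ref{sec_lower} proves the lower bounds, Section~\ref{sec_grid} treats grids, and Section~\ref{sec_concl} concludes.

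\section{Preliminaries}\label{sec_prelim}
\subsection{Notation and Graph Theory}
We write $|\cdot|$ for the Euclidean norm, the cardinality of a set, and the length of an interval. The followers are $\F=\{1,\dots,M\}$ and the leaders are $\Ld=\{M+1,\dots,N\}$. They are the nodes of a simple undirected graph $\mathcal G$, in which every follower has a path to a leader. The set $\Nb_i$ consists of follower $i$ and the followers adjacent to it, and $\Delta$ is an upper bound on all $|\Nb_i|$. The hop distance is denoted by $\delta$. We put
\[
D=\max_{v\in\F}\delta(v,\Ld),\qquad \delta_S(v)=\delta(v,S\cup\Ld)\quad\text{for }S\subseteq\F .
\]

For an integer $r\ge1$, a set of followers is {\em $r$-separated} if its members are at distance at least $r$ from each other and from $\Ld$. The largest size of such a set is $\nu(r)$. Thus $\nu(1)=M$, $\nu(D)\ge1$, and $\nu(r)=0$ for $r>D$. A set $S\subseteq\F$ is {\em anchored} if each of its members has a path to a leader all of whose followers lie in $S$.

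A {\em budget} is a vector $\ell\in(0,\infty)^M$ such that every follower has a path to a leader along which the numbers $\ell_j$ of the followers, including its own, sum to at most one. The graph quantity that governs our problem is
\begin{equation}\label{Gamma}
\Gamma=\min\Big\{\sum_{i\in\F}\ell_i^{-2}\ :\ \ell\text{ is a budget}\Big\}.
\end{equation}

Part 1 of the next lemma is a chaining construction, as in \cite[Ch.~11]{ledoux1991}. Part 3 is a version of the shallow-light trees of \cite{khuller1995}.

\begin{lem}\label{lem_graph}
The following statements hold.
\begin{enumerate}
\item $\Gamma\le 8\big(\sum_{k\ge0}2^k\nu(2^k)^{1/3}\big)^3$.
\item If $S$ is anchored, $X$ is $r$-separated, and $\delta_S(v)\le r/4$ for all $v\in X$, then $|S|\ge r|X|/4$.
\item Let $S$ be anchored and let $\T\supseteq\Ld$. There is a set $\T'\supseteq\T\cup S$ with $|\T'\setminus\T|\le5|S|$ such that every $v\in\T'$ has a path to $\T$ inside $\T'$ with at most $3\delta(v,\T)$ edges.
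\end{enumerate}
\end{lem}
\begin{proof}
1) Let $X_k$ be a maximal $2^k$-separated set, so that $X_0=\F$. Join each node of $X_k$ to $X_{k+1}\cup\Ld$ by a shortest path. By maximality, this path has at most $2^{k+1}$ nodes. Assign to its followers the value $\beta_k2^{-k-1}$, where the $\beta_k$ are proportional to $2^k\nu(2^k)^{1/3}$ and sum to one. Let $\ell_i$ be the smallest value assigned to $i$. Concatenating the paths shows that $\ell$ is a budget. Moreover, $\sum_i\ell_i^{-2}\le\sum_{2^k\le D}8^{k+1}\nu(2^k)\beta_k^{-2}$, which is the stated bound.

2) For $v\in X$, take a nearest node of $S$ and a path from it through $S$ to a leader. This path has at least $3r/4$ followers. The first $\lceil r/4\rceil$ of them are at distance less than $r/2$ from $v$, so these groups are disjoint for different $v$.

3) For $v\in S\setminus\T$ write $\lambda_v=\delta(v,\T)$. Let $B_v$ be the set of nodes reachable from $v$ inside $S$ by at most $\lambda_v/4$ edges. Since $S$ is anchored, $|B_v|\ge\lambda_v/4$. Go through these $v$ in order of decreasing $\lambda_v$, and select $v$ if $B_v$ is disjoint from the sets selected before. Form $\T'$ by adding to $\T\cup S$ a shortest path to $\T$ from each selected node. The paths add at most $4|S|$ nodes, and their nodes satisfy the claim.

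For any $v\in S\setminus\T$, the set $B_v$ meets some selected $B_w$. Then $v$ reaches $w$ inside $S$ by at most $(\lambda_v+\lambda_w)/4$ edges. Hence $\lambda_w\le\lambda_v+(\lambda_v+\lambda_w)/4$, that is, $\lambda_w\le5\lambda_v/3$. The route from $v$ through $w$ to $\T$ has at most $7\lambda_v/3$ edges.
\end{proof}

\subsection{Control Energy and Change of Measure}
Let $W$ be a standard vector Brownian motion on a filtered probability space. Let $u$ be progressively measurable and locally square integrable, and put $\eta(t)=W(t)+\int_0^tu$. Fix an interval $[s,t]$ and a random element $\Theta$ that is known at time $s$. Define
\[
Y=\big(\Theta,\ (\eta(\cdot)-\eta(s))|_{[s,t]}\big),\qquad
Y^0=\big(\Theta,\ (W(\cdot)-W(s))|_{[s,t]}\big),\qquad
\En=\int_s^t|u|^2 .
\]
Thus $Y^0$ is the path obtained by switching the control off at time $s$. The following consequence of Girsanov's theorem \cite[Sec.~3.5]{karatzas1991} compares the two paths.

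\begin{lem}\label{lem_gir}
Let $F$ be a measurable set and let $\varepsilon=\E\min\{1,\En\}$. Then
\begin{equation}\label{gir1}
\Pp(Y\in F)\le2\Pp(Y^0\in F)+2\varepsilon,\qquad
\Pp(Y^0\in F)\le2\Pp(Y\in F)+3\varepsilon .
\end{equation}
Suppose in addition that $u$ is a causal function of $Y$ on $[s,t]$, so that $\En$ is a function of the path. If $F\subseteq\{\En<H\}$, then
\begin{equation}\label{gir2}
\Pp(Y\in F)^2\le e^H\Pp(Y^0\in F),\qquad
\Pp(Y^0\in F)^2\le e^H\Pp(Y\in F).
\end{equation}
\end{lem}
\begin{proof}
Let $\tilde u$ equal $u$ until the energy spent since $s$ reaches $H$, and zero afterwards. Define $\tilde Y$ as $Y$, with $\tilde u$ in place of $u$. Put
\[
Z=\exp\Big(-\int_s^t\tilde u^\top dW-\frac12\int_s^t|\tilde u|^2\Big),\qquad d\mathbb Q=Z\,d\Pp .
\]
By Girsanov's theorem, $\mathbb Q(\tilde Y\in F)=\Pp(Y^0\in F)$.

For $H=1$, we have $\Pp(\tilde Y\ne Y)\le\varepsilon$, and the relative entropy of $\Pp$ with respect to $\mathbb Q$ is $\varepsilon/2$. The entropy inequality gives $\E f\le\varepsilon/2+\log\E_{\mathbb Q}e^f\le\varepsilon/2+\E_{\mathbb Q}(e^f-1)$ for bounded $f$. Taking $f=\pm\mathbf 1\{\tilde Y\in F\}$ yields \eqref{gir1}.

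Under the additional hypothesis, causality gives $\{\tilde Y\in F\}=\{Y\in F\}$. Since $\E Z^2\le e^H$ and $\E Z^{-1}\le e^H$, the Cauchy--Schwarz inequality yields \eqref{gir2}.
\end{proof}

We also use the Cameron--Martin formula. Let $\varphi$ be a deterministic, absolutely continuous path with $\varphi(s)=0$ and $\|\varphi\|^2=\int_s^t|\dot\varphi|^2<\infty$. Then
\begin{equation}\label{cm}
\E\Big[\mathbf 1\{Y^0+\varphi\in F\}\exp\Big(-\int_s^t\dot\varphi^\top dW-\tfrac12\|\varphi\|^2\Big)\Big]=\Pp(Y^0\in F),
\end{equation}
and hence, by the Cauchy--Schwarz inequality,
\begin{equation}\label{cm2}
\Pp(Y^0+\varphi\in F)^2\le e^{\|\varphi\|^2}\Pp(Y^0\in F).
\end{equation}

\section{State containment control under persistent noise}\label{sec_upper}
We state the problem in Subsection~\ref{sub_problem} and construct a protocol in Subsection~\ref{sub_design}.

\subsection{Problem Formulation}\label{sub_problem}
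The leaders and the followers obey
\begin{equation}\label{agents}
\dot x_i=Ax_i\quad(i\in\Ld),\qquad
dx_i=(Ax_i+Bu_i)\,dt+B\,dW_i\quad(i\in\F),
\end{equation}
where $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$, and the $W_i$ are independent standard Brownian motions. The initial states are deterministic, and those of the followers are arbitrary. The convex hull of the leader states is $\K(t)=e^{At}\K(0)$.

\begin{assum}\label{assum}
The matrix $A$ is diagonalizable with all eigenvalues on the imaginary axis, the pair $(A,B)$ is controllable, and $\K(0)$ has nonempty interior.
\end{assum}

This covers single integrators and harmonic oscillators, also when they are underactuated. We choose coordinates in which $A+A^\top=0$. If the ball of radius $\rho$ about $\bar x(0)$ lies in $\K(0)$, then the ball of radius $\rho$ about $\bar x(t)=e^{At}\bar x(0)$ lies in $\K(t)$. Throughout, $c$ and $C$ denote positive constants that depend only on $A$, $B$, $\K(0)$ and $\Delta$, and that may change from line to line.

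A {\em distributed protocol} is a family of progressively measurable maps
\begin{equation}\label{protocol}
u_i(t)=U_i\big(t,\ \omega,\ \{x_i(s)-x_j(s):\ s\le t,\ j\text{ adjacent to }i\}\big),\qquad i\in\F,
\end{equation}
for which the closed loop has a solution, possibly a weak one, on $[0,\infty)$ with locally square integrable inputs. Here $\omega$ is a random seed that is drawn at time zero and shared by all followers. The maps may be nonlinear, may differ between followers, and may depend on the whole graph and on all initial states.

\begin{defn}\label{def_cont}
The protocol \eqref{protocol} {\em achieves containment} if, for each follower $i$, the distance from $x_i(t)$ to $\K(t)$ tends to zero in probability as $t\to\infty$.
\end{defn}

The cost of a protocol is its mean control power
\begin{equation}\label{cost}
J=\E\Big[\limsup_{T\to\infty}\frac1T\int_0^T\sum_{i\in\F}|u_i(t)|^2\,dt\Big].
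\end{equation}
For a stable linear closed loop, $J$ is the squared $H_2$ norm from the disturbances to the inputs. Compared with the cost in \cite{gao2023}, the state penalty is replaced by the requirement of containment itself, and the inputs are not weighted by the Laplacian.

\begin{prob}\label{prob}
Determine how the infimum $J^*$ of $J$, over all distributed protocols that achieve containment, depends on the graph. Find a protocol whose cost is close to $J^*$.
\end{prob}

\begin{rem}
Noise outside the input channels cannot be confined. Suppose that it enters as $E\,dW_i$, and that $z^\top B=0$ but $z^\top E\ne0$. Then the quantities $z^\top\big(x_i(k+1)-x_i(k)-\int_k^{k+1}Ax_i\big)$ are independent copies of a nondegenerate Gaussian variable. Hence $x_i$ is almost surely unbounded, whatever the input.
\end{rem}

\subsection{Protocol Design}\label{sub_design}
Fix a budget $\ell$. For each follower $i$, let its parent $p(i)$ be the next node on a path to $\Ld$ with the smallest sum of $\ell$. The parents form a forest rooted at the leaders, and $\ell$ sums to at most one along each branch. Define
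\[
e_i=\begin{cases}x_i-x_{p(i)},&p(i)\in\F,\\ x_i-\bar x,&p(i)\in\Ld.\end{cases}
\]
In the second case, $e_i$ is the measured relative state plus the known offset $e^{At}(x_{p(i)}(0)-\bar x(0))$. We use the protocol
\begin{equation}\label{barrier}
u_i=-B^\top\Big(f_i-\sum_{j:\,p(j)=i}f_j\Big),\qquad
f_i=\frac{2e_i}{r_i^2-|e_i|^2}.
\end{equation}
The radius $r_i$ starts at $\rho\ell_i+|e_i(0)|$. It is switched to $\rho\ell_i$, once and for all, at the first time when $|e_i|\le\rho\ell_i/2$. Every follower that uses $f_i$ observes $e_i$, so \eqref{barrier} is of the form \eqref{protocol}.

A barrier between two followers acts on both of them. As the next lemma shows, this makes the $e_i$ independent in steady state, so that control effort does not accumulate along a branch.

\begin{lem}\label{lem_erg}
Let Assumption~\ref{assum} hold, and keep the radii in \eqref{barrier} fixed. Let $\Omega=\{e:|e_i|<r_i,\ i\in\F\}$, and let $\pi$ be the probability measure on $\Omega$ with density proportional to $\prod_i(1-|e_i|^2/r_i^2)^2$. From every initial point in $\Omega$, the process $e$ almost surely stays in $\Omega$. Moreover, the time average of any continuous $\pi$-integrable function of $e$ converges almost surely to its mean under $\pi$.
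\end{lem}
\begin{proof}
Put $\xi_i=x_i-\bar x$. The map $\xi\mapsto e$ is a linear isomorphism, and we identify the two. With $V=-\sum_i\log(1-|e_i|^2/r_i^2)$, we have $u_i=-B^\top\nabla_{\xi_i}V$. Up to the exit time $\zeta$ from $\Omega$, the closed loop has the generator
\[
\mathcal A f=\sum_i\Big((A\xi_i)^\top\nabla_{\xi_i}f+\tfrac12e^{2V}\operatorname{div}_{\xi_i}\big(e^{-2V}BB^\top\nabla_{\xi_i}f\big)\Big).
\]
The vector field $(A\xi_i)_i$ is divergence free and preserves every $|e_i|$. Hence $\int(\mathcal Af)e^{-2V}d\xi=0$ for all smooth $f$ with compact support.

We first start the process from $\pi$. In $V$, replace $-\log(1-y)$ by a smooth function that agrees with it for $y\le1-1/k$ and is affine and increasing for $y\ge1$. Call the result $V_k$. The modified diffusion has Lipschitz coefficients on the whole space and satisfies the same integral identity. By Echeverr\'ia's theorem \cite[Thm.~4.9.17]{ethier1986}, this identity implies that the finite measure $e^{-2V_k}d\xi$ is invariant. The two diffusions agree until they leave $\Omega_k=\{|e_i|^2<(1-1/k)r_i^2,\ i\in\F\}$. Restricting to paths in $\Omega_k$ and letting $k\to\infty$ gives
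\begin{equation}\label{subinv}
\E_\pi\big[f(e(t))\,\mathbf 1\{t<\zeta\}\big]\le\int f\,d\pi\qquad\text{for all }f\ge0 .
\end{equation}
Both $|\mathcal AV|$ and $|\nabla V|^2$ are $O\big(\sum_i(1-|e_i|^2/r_i^2)^{-2}\big)$, so they are $\pi$-integrable. By \eqref{subinv} and It\^o's formula, $V(e(t))$ is almost surely bounded on $[0,\min\{T,\zeta\})$ for each $T$. Since $V$ blows up at the boundary, $\zeta=\infty$ almost surely. Then \eqref{subinv} shows that $\pi$ is invariant.

Next, start from any point of $\Omega$. By Girsanov's theorem on the sets $\Omega_k$, the law of $e(t)$ on $\{t<\zeta\}$ is equivalent to that of the uncontrolled Gaussian process killed on leaving $\Omega$. By controllability, the latter has a density. It is a positive Gaussian density times the probability that the corresponding bridge stays in $\Omega$. The support of a Gaussian measure is the closure of its Cameron--Martin space, translated by its mean \cite[Sec.~3.6]{bogachev1998}. The density is therefore positive at every point that a noise-free controlled trajectory reaches at time $t$ without leaving $\Omega$.

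Each point of $\Omega$ is reached in this way for all large $t$. Indeed, without noise, $\dot e_i=Ae_i+Bv_i$ with freely assignable $v_i$. The feedback $v_i=-B^\top e_i$ drives $e_i$ towards zero without increasing $|e_i|$, and a small input then brings it to zero exactly. The same argument in reversed time leads from zero to any target. Thus every set of positive measure is hit with positive probability at some integer time, and $\pi$ is ergodic.

Birkhoff's theorem now gives the lemma for almost every initial point. For an arbitrary initial point, absolute continuity and the Markov property give both claims on $\{t<\zeta\}$, for every $t>0$. Letting $t\downarrow0$ completes the proof.
\end{proof}

\begin{thm}\label{thm_upper}
Let Assumption~\ref{assum} hold and let $\ell$ be a budget. Under the protocol \eqref{barrier}, from any initial follower states, there is almost surely a finite time after which $x_i(t)\in\K(t)$ for all $i\in\F$. Moreover,
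\[
J\le\frac{(n+4)\tr(B^\top B)}{\rho^2}\sum_{i\in\F}\ell_i^{-2}.
\]
In particular, $J^*\le C\,\Gamma$.
\end{thm}
\begin{proof}
Lemma~\ref{lem_erg} applies between switches. With fixed radii the process visits every neighborhood of $e=0$, so the next switch occurs in finite time as long as one is pending. After at most $M$ switches, $r_i=\rho\ell_i$ for all $i$. From then on, summing the $e_j$ along a branch gives $|x_i-\bar x|<\rho$.

Under $\pi$, the $f_i$ are independent and rotationally symmetric. For $y$ uniform in the unit ball of $\mathbb R^n$, we have $\E|y|^2=n/(n+2)$ and $\E(1-|y|^2)^2=8/((n+2)(n+4))$. It follows that $\E_\pi f_if_i^\top=(n+4)I_n/(2r_i^2)$. Each $f_i$ appears in at most two inputs, and the cross terms have mean zero. Lemma~\ref{lem_erg} now gives the bound on $J$.
\end{proof}

\begin{rem}
On a given forest, the best budget has a closed form. Starting from the leaves, compute
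\[
\gamma_i=1+\Big(\sum_{j:\,p(j)=i}\gamma_j^3\Big)^{1/3}.
\]
Then let follower $i$ take the fraction $1/\gamma_i$ of what its ancestors have left of the unit total. This gives $\sum_i\ell_i^{-2}=\sum_{p(i)\in\Ld}\gamma_i^3$. Optimality follows by induction from $\min_{0<y<1}\big(y^{-2}+z(1-y)^{-2}\big)=(1+z^{1/3})^3$ for $z>0$. A forest that attains the bound of Lemma~\ref{lem_graph}.1 is found greedily, as in its proof.
\end{rem}

\section{Lower bounds for arbitrary distributed protocols}\label{sec_lower}
This section proves the main result. Together with Theorem~\ref{thm_upper}, it solves Problem~\ref{prob} up to a factor of order $\log(2D)$.

\begin{thm}\label{thm_lower}
Let Assumption~\ref{assum} hold. There is a constant $c>0$, depending only on $A$, $B$, $\K(0)$ and the degree bound $\Delta$, such that every distributed protocol \eqref{protocol} that achieves containment satisfies
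\begin{equation}\label{lower}
J\ge\frac{c\,\Gamma}{\log(2D)}\qquad\text{and}\qquad J\ge c\,\max_{r\ge1}r^3\nu(r).
\end{equation}
In particular, $J\ge c\max\{M,D^3\}$.
\end{thm}

The idea is as follows. Consider a time window of length $r^{-2}$. A follower that spends little energy in this window cannot tell a change of size $1/r$ in its measurements from noise, so it cannot react strongly to such a change. Over many more than $r$ hops, these changes would add up and carry someone out of the hull. The followers that do react must therefore form a connected skeleton that comes within about $r$ hops of everyone. Such a skeleton has at least about $r\nu(r)$ members, and each accounts for power of order $r^2$.

\subsection{Local Reactions to Small Displacements}
Fix a protocol that achieves containment with $J<\infty$. Put $\eta_i(t)=W_i(t)+\int_0^tu_i$ for followers, and $\eta_i=0$ for leaders. Then
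\begin{equation}\label{state}
x_i(t)=e^{At}x_i(0)+B\eta_i(t)+\int_0^tAe^{A(t-s)}B\eta_i(s)\,ds .
\end{equation}
Through \eqref{state} and \eqref{protocol}, states and inputs are defined for {\em every} continuous path $\eta$, whether or not the closed loop produces it. The input $u_i$ is a causal function of $\omega$ and of the differences $\eta_i-\eta_j$ with $j$ adjacent to $i$.

When we apply Lemma~\ref{lem_gir} to a set of followers, we use their components of $W$, $u$ and $\eta$. The history $\Theta$ always consists of $\omega$ and the whole path $\eta|_{[0,s]}$. We call a follower {\em far} at time $t$ if its distance from $\K(t)$ exceeds one.

\begin{lem}\label{lem_M}
$J\ge cM$.
\end{lem}
\begin{proof}
If follower $i$ is left uncontrolled for a time $\tau$, its state acquires an independent Gaussian term whose covariance has trace $\tau\tr(BB^\top)$. For a sufficiently large constant $\tau$, it is then far with probability at least $1/2$, wherever it started. Under the protocol, this probability tends to zero. By \eqref{gir1},
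\[
\E\min\Big\{1,\int_s^{s+\tau}|u_i|^2\Big\}\ge\frac17
\]
for all large $s$. Sum over $i$ and average over $s=0,\tau,2\tau,\dots$. The averaged variables are bounded, so the reverse Fatou lemma gives $\tau J\ge M/7$.
\end{proof}

We now fix some constants. Choose $\kappa>0$ so large that the probability $p_0$ that a standard normal variable exceeds $\kappa$ in modulus satisfies
\begin{equation}\label{kappa}
\Delta\,2^{\Delta}\,p_0^{1/(4\Delta)}\le\tfrac12 .
\end{equation}
Let $\Lambda=(5e^{2\kappa+4})^\Delta$, and choose $a\ge7$ with $a^2\ge2\max\{\Lambda,\|A\|\}$. Let $K$ be the least positive integer with $a^K\ge D$, so that $K\le C\log(2D)$. Put $\tau_k=a^{-2k}$ for $1\le k\le K$, and $\tau_{K+1}=0$. Finally, fix a unit vector $b$ with $Bb\ne0$.

For a time $t\ge1$, define consecutive windows and ramps by
\[
I_k=[t-\tau_k,\ t-\tau_{k+1}),\qquad
\varphi_k(s)=b\,|I_k|^{-1/2}\,\big|I_k\cap[0,s]\big|,\qquad k=1,\dots,K .
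\]
The derivatives $\dot\varphi_k$ are orthonormal. Define the normalized increments
\[
g_{jk}=\int\dot\varphi_k^\top d\eta_j,\qquad w_{jk}=\int\dot\varphi_k^\top dW_j .
\]
The $w_{jk}$ are independent standard normal variables. All these objects, and those below, depend on $t$. For a nonnegative random function $f$ of $t$, we write
\[
\avg f=\limsup_{T\to\infty}\frac1T\int_1^T\E f(t)\,dt .
\]
This average is subadditive.

A {\em $k$-pattern} for follower $i$ is an array $\sigma_{jl}\in\{-2,-1,0,1,2\}$, indexed by $j\in\Nb_i$ and $k\le l\le K$. It acts on a path by adding $\sum_l\sigma_{jl}\varphi_l$ to $\eta_j$. It is {\em admissible} for the path if $\sigma_{jl}=0$ whenever $|g_{jl}|>\kappa+1$.

Let $s_k$ be the multiple of $\tau_k$ with $s_k+\tau_k\le t<s_k+2\tau_k$. For any path, let
\[
\theta=\inf\Big\{t'\ge s_k:\ \int_{s_k}^{t'}|u_i|^2\ge1\Big\}.
\]

\begin{defn}
Follower $i$ is {\em $k$-stiff} if some admissible $k$-pattern turns the actual path into one with $\theta<t$. The set of $k$-stiff followers is $R_k$.
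\end{defn}

A follower that is not $k$-stiff thus spends energy at most one on $[t-\tau_k,t]$ under every admissible $k$-pattern. This includes the zero pattern, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{gw}
|g_{jk}-w_{jk}|\le1\qquad\text{for }j\notin R_k .
\end{equation}
The next lemma shows that stiffness costs power, although it is defined through paths other than the actual one.

\begin{lem}\label{lem_stiff}
$\avg{|R_k|}\le C\tau_kJ$ for $k=1,\dots,K$.
\end{lem}
\begin{proof}
Fix $i$ and a multiple $s$ of $\tau_k$. Apply Lemma~\ref{lem_gir} to $\Nb_i$ on $[s,s+2\tau_k]$, and write $\varepsilon_{is}$ for the number $\varepsilon$ there. The time $\theta$ is a function of $Y$. For $t\in[s+\tau_k,s+2\tau_k)$, the event $\{i\in R_k\}$ has the form $\{Y\in F_t\}$. Since $\Pp(\theta(Y)<s+2\tau_k)\le\varepsilon_{is}$, inequality \eqref{gir1} gives
\[
p:=\Pp\big(\theta(Y^0)<s+2\tau_k\big)\le5\varepsilon_{is}.
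\]

Suppose that $Y^0\in F_t$. Then either $\theta(Y^0)<t-\tau_k$, or an admissible pattern places $\theta$ in a window $I_l$ with $l\ge k$. In the second case, causality allows us to set to zero all entries of the pattern that belong to later windows. There are at most $5^{\Delta(l-k+1)}$ patterns of this kind. On the event that such a pattern is admissible for $Y^0$, each of its nonzero entries contributes a factor at least $e^{-2(\kappa+1)-2}$ to the exponential in \eqref{cm}. Therefore
\[
\Pp(Y^0\in F_t)\le p+\sum_{l=k}^K\Lambda^{l-k+1}\,\Pp\big(\theta(Y^0)\in I_l\big).
\]

We now average over $t\in[s+\tau_k,s+2\tau_k)$. The variable $\theta(Y^0)$ does not depend on $t$, and it lies in $I_l$ only for a set of times $t$ of measure at most $\tau_l$. The average of $\Pp(\theta(Y^0)\in I_l)$ is thus at most $p\,\tau_l/\tau_k=p\,a^{-2(l-k)}$. Since $a^2\ge2\Lambda$, the average of $\Pp(Y^0\in F_t)$ is at most $3\Lambda p$. A second application of \eqref{gir1} gives
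\[
\int_{s+\tau_k}^{s+2\tau_k}\Pp(i\in R_k)\,dt\le C\tau_k\,\varepsilon_{is}
=C\tau_k\,\E\min\Big\{1,\ \sum_{j\in\Nb_i}\int_s^{s+2\tau_k}|u_j|^2\Big\}.
\]
Sum over $i$ and over $s\le T$, and divide by $T$. The energy of each follower at each time is counted at most $2\Delta$ times. The reverse Fatou lemma completes the proof.
\end{proof}

\subsection{From Local Reactions to Global Containment}
Call follower $i$ {\em $k$-marked} if $\Nb_i$ meets $R_k$, and {\em $k$-noisy} if $|w_{jk}|>\kappa$ for some $j\in\Nb_i$. Call it {\em $k$-blocked} if it is $k$-marked or $k$-noisy. An edge is {\em $k$-free} if neither endpoint is a $k$-blocked follower.

Let $h_k(v)$ be the least number of $k$-free edges on a path from $v$ to $\Ld$. Then $h_k$ takes values in $\{0,\dots,D\}$ and vanishes on $\Ld$. It changes by at most one along any edge, and does not change along an edge that is not $k$-free.

\begin{lem}\label{lem_h}
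There is a constant $C$ such that the event
\[
G=\Big\{\sum_{k=1}^Ka^{-k}h_k(v)\le C\ \text{ for all }v\in\F\Big\}
\]
satisfies $\avg{\mathbf 1_{G^c}}\le1/4$.
\end{lem}
\begin{proof}
Consider the displaced path $\eta'_v=\eta_v+\sum_kh_k(v)\varphi_k$. Let $\En$ denote the total control energy on $[t-\tau_1,t]$, as a function of the path.

{\em Step 1: $\En(\eta')\le\En(\eta)+M$.} Fix a follower $i$. For $j\in\Nb_i$, put $\sigma_{jk}=h_k(j)$ if $i$ is adjacent to a leader, and $\sigma_{jk}=h_k(j)-h_k(i)$ otherwise. Then $|\sigma_{jk}|\le2$. Applying $\sigma$ to $\eta$ gives follower $i$ the same measurements as the path $\eta'$.

If $i$ is $k$-blocked, then $\sigma_{jk}=0$ for all $j\in\Nb_i$. If it is not, then \eqref{gw} gives $|g_{jk}|\le\kappa+1$ for all $j\in\Nb_i$. A follower that is blocked at every scale therefore has an unchanged input. Otherwise, let $k$ be the least scale at which $i$ is not blocked. Then $\sigma$ is an admissible $k$-pattern and $i\notin R_k$. The input of $i$ is unchanged before $t-\tau_k$ and has energy at most one afterwards. Summing over $i$ proves the claim.

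{\em Step 2: the displaced path is rarely far.} Let $H=4J$. By Markov's inequality and the reverse Fatou lemma, $\avg{\mathbf 1\{\En(\eta)\ge H\}}\le1/4$. Apply Lemma~\ref{lem_gir} to all followers on $[t-\tau_1,t]$. Let $F$ be the set of paths with $\En<H+M$ for which some follower is far at time $t$. Containment gives $\Pp(Y\in F)\to0$ as $t\to\infty$.

The displacement $\eta'-\eta$ takes at most $(D+1)^{MK}$ values $\varphi$, each with $\|\varphi\|^2\le MKD^2$. For each fixed value, \eqref{gir2} and \eqref{cm2} give
\begin{align*}
\Pp\big(\En(Y)<H,\ Y+\varphi\in F\big)^2&\le e^{H}\,\Pp(Y^0+\varphi\in F),\\
\Pp(Y^0+\varphi\in F)^2&\le e^{MKD^2}\,\Pp(Y^0\in F),\\
\Pp(Y^0\in F)^2&\le e^{H+M}\,\Pp(Y\in F).
\end{align*}
The exponential factors do not depend on $t$. We sum over $\varphi$ and use Step 1. It follows that the probability that $\En(\eta)<H$, while some follower is far at time $t$ under $\eta$ or $\eta'$, tends to zero.

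{\em Step 3: the size of the displacement.} Suppose that no follower is far under either path. By \eqref{state}, the two states of follower $v$ at time $t$ differ by
\[
\sum_kh_k(v)\,|I_k|^{-1/2}\int_{I_k}e^{A(t-s)}Bb\,ds .
\]
This vector has norm at most $\operatorname{diam}\K(0)+2$. On the windows, $\|e^{A(t-s)}-I_n\|\le\|A\|\tau_1\le1/2$. Since $h_k\ge0$ and $|I_k|\ge\tau_k/2$, its component along $Bb$ is at least $\frac14|Bb|\sum_ka^{-k}h_k(v)$. Thus $G$ holds with $C=4(\operatorname{diam}\K(0)+2)/|Bb|$.
\end{proof}

A fixed fraction of the followers is noisy at no cost in power. The next proof shows that these followers are too scattered to replace the stiff ones. The resulting statement is about the graph alone.

\begin{lem}\label{lem_sets}
There is a constant $C_1\ge1$, depending only on $A$, $B$, $\K(0)$ and $\Delta$, with the following property. For any weights $\beta_1,\dots,\beta_K\ge0$ with sum one, there are anchored sets $S_1,\dots,S_K$ such that
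\begin{equation}\label{sets}
\max_{v\in\F}\ \sum_{k=1}^Ka^{-k}\delta_{S_k}(v)\le C_1,\qquad
\sum_{k=1}^K\beta_k\,a^{2k}|S_k|\le C_1J .
\end{equation}
\end{lem}
\begin{proof}
Let $Z_{kv}$ be the largest $q$ for which some simple path of $q$ followers, starting at $v$, contains at least $q/4$ followers that are $k$-noisy. Put $Z_{kv}=0$ if there is no such $q$.

There are at most $\Delta^q$ paths of $q$ followers from $v$. The neighborhoods along one of them contain at most $\Delta q$ followers. For the path to qualify, at least $q/(4\Delta)$ of these must have $|w_{jk}|>\kappa$. By independence and \eqref{kappa},
\[
\Pp(Z_{kv}=q)\le\Delta^q\,2^{\Delta q}\,p_0^{q/(4\Delta)}\le2^{-q}.
\]
Hence
\begin{equation}\label{Z}
\E\big[Z_{kv}\mathbf 1\{Z_{kv}\ge a^{k/2}\}\big]\le a^{-2k}\,\E Z_{kv}^5\le Ca^{-2k}.
\end{equation}

We build $S_k$ from the empty set by visiting the followers one at a time. For follower $v$, take a simple path to $\Ld$ with $h_k(v)$ free edges. Let $q$ be the number of its nodes before it first meets $\Ld$ or the current set. If $q>4h_k(v)+a^{k/2}+4$, add these $q$ nodes to the set; otherwise add nothing. The final set is anchored and satisfies
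\begin{equation}\label{dist}
\delta_{S_k}(v)\le4h_k(v)+a^{k/2}+4\qquad\text{for all }v\in\F .
\end{equation}

Consider an added segment. At least $q-1-h_k(v)\ge3q/4$ of its edges are not free, so at least $3q/8$ of its nodes are blocked. If $q>Z_{kv}$, fewer than $q/4$ of its nodes are noisy, and so at least $q/8$ are marked. Otherwise $a^{k/2}\le q\le Z_{kv}$. The segments are disjoint, and at most $\Delta|R_k|$ followers are marked. Therefore
\[
|S_k|\le8\Delta|R_k|+\sum_{v\in\F}Z_{kv}\mathbf 1\{Z_{kv}\ge a^{k/2}\}.
\]
By \eqref{Z} and Lemmas~\ref{lem_M} and~\ref{lem_stiff}, the sum $\Sigma=\sum_k\beta_ka^{2k}|S_k|$ satisfies $\avg\Sigma\le CJ$. Thus $\avg{\mathbf 1\{\Sigma>2CJ\}}\le1/2$. By Lemma~\ref{lem_h}, there are a time and an outcome for which $G$ holds and $\Sigma\le2CJ$. For these, \eqref{dist} gives \eqref{sets}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_lower}]
We begin with the second bound in \eqref{lower}. For $r<4C_1a$ it follows from Lemma~\ref{lem_M}, and for $r>D$ it is trivial. Otherwise, choose $k$ with $4C_1a^k\le r<4C_1a^{k+1}$; then $1\le k\le K$. Apply Lemma~\ref{lem_sets} with $\beta_k=1$. Since $\delta_{S_k}\le C_1a^k\le r/4$ everywhere, Lemma~\ref{lem_graph}.2 gives
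\[
\tfrac14\,r\,\nu(r)\le|S_k|\le C_1a^{-2k}J\le Cr^{-2}J .
\]

For the first bound, apply Lemma~\ref{lem_sets} with $\beta_k=1/K$. Put $S_0=\F$, $S_{K+1}=\emptyset$ and $\T_{K+1}=\Ld$. For $k=K,\dots,0$, let $\T_k$ be the set given by Lemma~\ref{lem_graph}.3 for $S_k$ and $\T_{k+1}$. Set $\ell_i=a^{-k}$ on $\T_k\setminus\T_{k+1}$. This defines $\ell$ on all followers, and
\begin{equation}\label{ellcost}
\sum_{i\in\F}\ell_i^{-2}\le5\sum_{k=0}^Ka^{2k}|S_k|\le5M+5C_1KJ\le CKJ .
\end{equation}

From a follower $v$, walk inside $\T_0$ to $\T_1$, then inside $\T_1$ to $\T_2$, and so on until $\Ld$ is reached. Using the paths of Lemma~\ref{lem_graph}.3, the number $q_k$ of edges in stage $k$ satisfies
\[
q_k\le3\big(\delta_{S_{k+1}}(v)+q_0+\dots+q_{k-1}\big).
\]
The sum of $\ell$ along the walk is at most $Q=\sum_{k=0}^Ka^{-k}q_k$. By \eqref{sets} and $\delta_{S_{K+1}}(v)\le D\le a^K$,
\[
Q\le3a(C_1+1)+\frac3{a-1}\,Q .
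\]
Since $a\ge7$, we obtain $Q\le6a(C_1+1)$. Hence $\ell/(6a(C_1+1))$ is a budget, and \eqref{ellcost} gives $\Gamma\le CKJ\le CJ\log(2D)$.
\end{proof}

\begin{rem}
The proof uses only that $u_i$ is a causal function of $\omega$ and of the differences $\eta_i-\eta_j$. It therefore remains valid if the followers observe these differences directly. Appending zero columns to $B$ then models communication between neighbors over white-noise channels, with the transmit power counted in $J$. In contrast, the noise-free continuous exchange of protocol states allowed in \cite{gao2023} would remove the obstruction in our setting. Each follower could then add up the $e_j$ along its branch and apply a barrier to $x_i-\bar x$, for a total power $O(M)$.
\end{rem}

\section{Examples}\label{sec_grid}
\subsection{Containment on Grids}
Let the followers form the grid $\{1,\dots,q\}^d$ with nearest-neighbor edges, where $q\ge2$ and $M=q^d$. We assume that the followers adjacent to a leader form a nonempty subset of the boundary of the grid. This subset may be anything from one node to the whole boundary.

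\begin{thm}\label{thm_grid}
For these grids, under Assumption~\ref{assum},
\[
\frac{J^*}M\asymp M^2\ \ (d=1),\qquad
\frac{J^*}M\asymp M^{1/2}\ \ (d=2),\qquad
\frac{J^*}M\asymp1\ \ (d\ge4),
\]
and
\[
c\log^2M\le\frac{J^*}M\le C\log^3M\qquad(d=3).
\]
Here $\asymp$ means equality up to constant factors, and all constants depend only on $A$, $B$, $\K(0)$ and $d$.
\end{thm}
\begin{proof}
We have $q/2\le D\le dq$. Dividing the grid into boxes of diameter less than $r$ shows that $\nu(r)\le(2dq/r)^d$ for $r\le D$. By Lemma~\ref{lem_graph}.1,
\[
\Gamma\le CM\Big(\sum_{k\ge0:\ 2^k\le dq}2^{k(1-d/3)}\Big)^3 .
\]
This is $O(q^3)$ for $d\le2$, $O(M\log^3M)$ for $d=3$, and $O(M)$ for $d\ge4$. Theorem~\ref{thm_upper} gives the upper bounds. The bound $J^*\ge c\max\{M,D^3\}$ of Theorem~\ref{thm_lower} matches them for $d\ne3$.

Let $d=3$. By Lemma~\ref{lem_M}, we may assume that $q$ is large. Let $\F_0$ be the set of followers at distance at least $q/4$ from $\Ld$, so that $|\F_0|\ge M/8$. Let $S$ be anchored and let $1\le r\le q/4$ be an integer. Among the nodes of $\F_0$ with $\delta_S\le r/4$, choose a maximal $r$-separated set. By Lemma~\ref{lem_graph}.2, it has at most $4|S|/r$ members. Each member has at most $(2r)^3$ nodes at distance less than $r$. So at most $32r^2|S|$ nodes of $\F_0$ have $\delta_S\le r/4$. Take
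\[
r=\Big\lfloor\min\Big\{\frac q4,\ \Big(\frac M{512|S|}\Big)^{1/2}\Big\}\Big\rfloor .
\]
Then the mean of $\delta_S$ over $\F_0$ is at least $r/8$. This holds trivially if $r=0$.

Now take any protocol that achieves containment with $J<\infty$, and apply Lemma~\ref{lem_sets} with $\beta_k=1/K$. Averaging the first inequality of \eqref{sets} over $\F_0$ gives
\[
\sum_{k=1}^Ka^{-k}\min\big\{q,\ (M/|S_k|)^{1/2}\big\}\le C .
\]
For $k\le K'=\lfloor\frac12\log_aq\rfloor$, we have $a^{-k}q\ge\sqrt q>C$, so the minimum is its second entry. With $y_k=a^{2k}|S_k|/M$, this says that $\sum_{k\le K'}y_k^{-1/2}\le C$. By H\"older's inequality and \eqref{sets},
\[
(K')^3\le\Big(\sum_{k\le K'}y_k^{-1/2}\Big)^2\sum_{k\le K'}y_k\le CK\,\frac JM .
\]
Both $K$ and $K'$ are of order $\log M$, which completes the proof.
\end{proof}

\subsection{Comparison with Mean-Square Design}
Let $L_1$ be the follower block of the Laplacian of $\mathcal G$, and let $\xi_i=x_i-\bar x$. Consider the linear protocol $u=-\alpha(L_1\otimes B^\top)\xi$ with $\alpha>0$. The Lyapunov equation shows that its steady-state covariance is $(2\alpha L_1)^{-1}\otimes I_n$. Its power is therefore $\frac\alpha2\tr(B^\top B)\tr L_1$. For a fixed number of leaders, making the largest mean-square error of order one takes a power per follower of order $\max_i(L_1^{-1})_{ii}$. This is an effective resistance, whose growth on grids is known \cite{barooah2006,bamieh2012}. The orders of the power per follower are as follows.
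\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cccc}
 & $d=1$ & $d=2$ & $d=3$ & $d\ge4$\\ \hline
Bounded mean-square error, linear protocol above & $M$ & $\log M$ & $1$ & $1$\\
Containment, best distributed protocol & $M^2$ & $M^{1/2}$ & $\log^2M$ to $\log^3M$ & $1$
\end{tabular}
\end{center}

Parallel paths lower the effective resistance, because independent errors average out. They do not help in the same way for containment: in \eqref{Gamma}, each follower relies on a single path, and the savings come from sharing paths. This is the economy of branched transport \cite{xia2003}. The gap between the two rows is the price of ruling out very rare events. Theorem~\ref{thm_lower} makes no claim about protocols that tolerate a fixed positive probability of being far from the hull.

\section{Conclusion}\label{sec_concl}
We have studied containment under persistent input noise for identical, neutrally stable and controllable agents, with a known full-dimensional leader formation and exact relative measurements. On every undirected graph of bounded degree, a barrier protocol on a spanning forest is optimal among all causal protocols without exchange of protocol states, up to a factor $O(\log2D)$. On grids with leaders attached at the boundary, containment is possible with bounded power per follower exactly in dimension four and higher. We have not closed the logarithmic gap: whether $J^*$ is always of order $\Gamma$ remains open, already for the three-dimensional grid.

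\begin{thebibliography}{99}
\bibitem{ji2008} M. Ji, G. Ferrari-Trecate, M. Egerstedt, and A. Buffa, ``Containment control in mobile networks,'' \emph{IEEE Trans. Autom. Control}, vol.~53, 2008.
\bibitem{cao2012} Y. Cao, W. Ren, and M. Egerstedt, ``Distributed containment control with multiple stationary or dynamic leaders in fixed and switching directed networks,'' \emph{Automatica}, vol.~48, 2012.
\bibitem{li2013} Z. Li, W. Ren, X. Liu, and M. Fu, ``Distributed containment control of multi-agent systems with general linear dynamics in the presence of multiple leaders,'' \emph{Int. J. Robust Nonlinear Control}, vol.~23, 2013.
\bibitem{zuo2017} S. Zuo, Y. Song, F. L. Lewis, and A. Davoudi, ``Output containment control of linear heterogeneous multi-agent systems using internal model principle,'' \emph{IEEE Trans. Cybern.}, vol.~47, 2017.
\bibitem{gao2023} Y. Gao, J. Jiao, Z. Li, and S. Hirche, ``$H_2$ suboptimal containment control of homogeneous and heterogeneous multi-agent systems,'' arXiv:2311.11337, 2023.
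\bibitem{jiao2020} J. Jiao, H. L. Trentelman, and M. K. Camlibel, ``A suboptimality approach to distributed $H_2$ control by dynamic output feedback,'' \emph{Automatica}, vol.~121, 2020.
\bibitem{wang2014} Y. Wang, L. Cheng, Z.-G. Hou, M. Tan, and M. Wang, ``Containment control of multi-agent systems in a noisy communication environment,'' \emph{Automatica}, vol.~50, 2014.
\bibitem{barooah2006} P. Barooah and J. P. Hespanha, ``Graph effective resistance and distributed control: Spectral properties and applications,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2006.
\bibitem{fitch2016} K. Fitch and N. E. Leonard, ``Joint centrality distinguishes optimal leaders in noisy networks,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~3, 2016.
\bibitem{bamieh2012} B. Bamieh, M. R. Jovanovi\'c, P. Mitra, and S. Patterson, ``Coherence in large-scale networks: Dimension-dependent limitations of local feedback,'' \emph{IEEE Trans. Autom. Control}, vol.~57, 2012.
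\bibitem{tegling2019} E. Tegling, P. Mitra, H. Sandberg, and B. Bamieh, ``On fundamental limitations of dynamic feedback control in regular large-scale networks,'' \emph{IEEE Trans. Autom. Control}, vol.~64, 2019.
\bibitem{holland1977} C. J. Holland, ``A new energy characterization of the smallest eigenvalue of the Schr\"odinger equation,'' \emph{Comm. Pure Appl. Math.}, vol.~30, 1977.
\bibitem{fleming1978} W. H. Fleming, ``Exit probabilities and optimal stochastic control,'' \emph{Appl. Math. Optim.}, vol.~4, 1978.
\bibitem{lasry1989} J.-M. Lasry and P.-L. Lions, ``Nonlinear elliptic equations with singular boundary conditions and stochastic control with state constraints,'' \emph{Math. Ann.}, vol.~283, 1989.
\bibitem{clark2021} A. Clark, ``Control barrier functions for stochastic systems,'' \emph{Automatica}, vol.~130, 2021.
\bibitem{ji2007} M. Ji and M. Egerstedt, ``Distributed coordination control of multiagent systems while preserving connectedness,'' \emph{IEEE Trans. Robot.}, vol.~23, 2007.
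\bibitem{lee2023} J. G. Lee, T. Berger, S. Trenn, and H. Shim, ``Edge-wise funnel output synchronization of heterogeneous agents with relative degree one,'' \emph{Automatica}, vol.~156, 2023.
\bibitem{witsenhausen1968} H. S. Witsenhausen, ``A counterexample in stochastic optimum control,'' \emph{SIAM J. Control}, vol.~6, 1968.
\bibitem{lundelius1984} J. Lundelius and N. Lynch, ``An upper and lower bound for clock synchronization,'' \emph{Inform. Control}, vol.~62, 1984.
\bibitem{ledoux1991} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{khuller1995} S. Khuller, B. Raghavachari, and N. Young, ``Balancing minimum spanning trees and shortest-path trees,'' \emph{Algorithmica}, vol.~14, 1995.
\bibitem{karatzas1991} I. Karatzas and S. E. Shreve, \emph{Brownian Motion and Stochastic Calculus}, 2nd ed. Springer, 1991.
\bibitem{ethier1986} S. N. Ethier and T. G. Kurtz, \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.
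\bibitem{bogachev1998} V. I. Bogachev, \emph{Gaussian Measures}. American Mathematical Society, 1998.
\bibitem{xia2003} Q. Xia, ``Optimal paths related to transport problems,'' \emph{Commun. Contemp. Math.}, vol.~5, 2003.
\end{thebibliography}
\end{document}
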